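# Why Is Q-learning Provably Efficient? A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Allen-Zhu, Bubeck and Jordan showed that Q-learning with a Bernstein-style bonus has regret $O(\sqrt{H^3SAT\iota}+\sqrt{H^9S^3A^3}\,\iota^2)$ in an episodic MDP with $S$ states, $A$ actions, horizon $H$ and $T$ steps in total, where $\iota$ is a logarithmic factor.

We give a short, self-contained proof for the same algorithm and the same bound, including the logarithms and the lower-order term. It rests on one deterministic recursion, which is proved by a telescoping sum and applied twice. It needs no recursion over weight vectors, no preliminary regret bound, and no estimate for the variance of the learner's policy values. The only outside results are the inequalities of Hoeffding, Azuma and Bernstein.

## 1 Introduction

Jin et al. [7] analyzed two versions of optimistic Q-learning. A Hoeffding-style bonus gives regret $\tilde O(\sqrt{H^4SAT})$ by a fairly short argument. Their main result saves a factor $\sqrt H$ by putting an empirical variance into the bonus, and its proof is much longer. This leads to a question:

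**Does the Bernstein bound need substantially more machinery than the Hoeffding bound?**

The original proof has two extra obstacles to overcome. First, the empirical variance is computed from inaccurate value estimates, so their errors must be controlled on the visits to each state-action pair. For this, [7] develops a second recursion, with arbitrary weights on the episodes. Second, the law of total variance is applied to the values $V^{\pi_k}$ of the policies played, while the bonus estimates a variance of the optimal value $V^\star$. To pass between them, [7] proves a weaker regret bound and feeds it back into the analysis.

We remove both constructions.

1. **Subtract a constant instead of introducing weights.** The amounts by which the estimation errors exceed $1$ obey the ordinary recursion. Their sum over all episodes is $O(H^5SA\iota)$. This one bound controls every subset of episodes.

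2. **Use $V^\star$ throughout.** Under any policy, $H-V_h^\star(x_h)$ is a submartingale with values in $[0,H]$, so its expected total variance is at most $H^2$. The regret can also be expressed through $V^\star$, as an expected sum of action gaps.

| Task | Proof in [7] | This paper |
|---|---|---|
| Propagate errors across steps | Infinite-series identity, regrouping, and two coupled error sequences (Lemma 4.1(c), (4.6)–(4.7)) | A telescoping sum (Lemmas 4.1, 4.2) |
| Control errors on a subset of episodes | Recursion on weight vectors, tracking two norms (Lemma C.7) | Lemma 4.2 after a shift (Lemma 4.4) |
| Prove optimism | Induction over episodes, with a failure probability for each (Lemmas C.3, C.4) | Deterministic induction over steps (Lemma 4.5) |
| Sum the variances | Bound for $V^{\pi_k}$, transfer lemma, and preliminary regret bound (Lemmas C.5, C.6, (C.13), (C.16)) | Inequality (4.4) and Azuma |

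Table 1: The two proofs of the Bernstein bound.

### 1.1 Related Work

**Optimistic Q-learning.** The algorithm and both theorems are due to Jin et al. [7]. We also keep their error identity (4.1), their observation that errors grow by a factor $1+1/H$ per step, and their plan of using the Hoeffding cap on the bonus to justify the variance estimate. Their bonus has been adapted to low-switching and federated learning [2, 17]. More elaborate updates attain the minimax rate [11, 16].

The closest later analysis is that of Zhang, Xue and Zheng [14]. They obtain a smaller lower-order term for a different, stage-based algorithm. They too control the empirical variance by splitting estimation errors at a threshold, and they then pass to policy values as in [7].

**Gaps and clipping.** Writing regret as a sum of gaps is standard; for Q-learning see [13, 15]. Yang, Yang and Du [13] count large estimation errors using the weighted recursion and a dyadic decomposition. Lemma 4.4 is an estimate of the same kind, proved without either device. The shift in its proof is a relative of the half-clipping of Simchowitz and Jamieson [12]. Clipped recursions for Q-learning appear in Cao and Krishnamurthy [4].

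**Total variance.** Azar, Osband and Munos [1] used total variance to sharpen regret bounds. Telescoping the square of a value function is a known technique [6, 10], and Kim, Iyengar and Zeevi [8, Lemma 5.4] bound sums of variances of optimal values under arbitrary policies. We do not claim (4.4) as new. Our contribution is the short route to the theorem that these ideas make possible.

## 2 Preliminary

An episodic MDP has $S$ states, $A$ actions and horizon $H$. At step $h\in[H]$, action $a$ in state $x$ earns $r_h(x,a)\in[0,1]$ and leads to a state drawn from $\mathbb P_h(\cdot|x,a)$. We write $[\mathbb P_hf](x,a)$ for the mean of $f$ under this distribution. The expected reward of a policy $\pi$ from state $x$ at step $h$ onward is $V_h^\pi(x)$. The optimal values lie in $[0,H]$ and satisfy

$$Q_h^\star=r_h+\mathbb P_hV_{h+1}^\star,\qquad V_h^\star(x)=\max_aQ_h^\star(x,a),\qquad V_{H+1}^\star=0 .$$

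There are $K$ episodes, and $T=KH$. In episode $k$, an adversary who sees the past chooses $x_1^k$, and the agent follows a policy $\pi_k$. We study

$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^\star-V_1^{\pi_k})(x_1^k).$$

Fix $p\in(0,1)$ and put $\iota=\log(SAT/p)$. The regret is zero if $A=1$, so we assume $A\ge2$. Then $\iota\ge\log(2K)\ge\log 2$.

We use the following classical inequalities [3, Chapter 2; 5, Appendix A]. Let $Z_i$ be independent centered variables with total variance at most $v$, where $Z_i$ lies in an interval of length $\ell_i\le\ell$. For $L>0$, each of

$$\sum_iZ_i\le\sqrt{\tfrac L2\textstyle\sum_i\ell_i^2}\quad\text{(Hoeffding)},\qquad \sum_iZ_i\le\sqrt{2vL}+\tfrac23\ell L\quad\text{(Bernstein)}$$

fails with probability at most $e^{-L}$. The first also holds for martingale differences that, given the past, lie in intervals of lengths $\ell_i$ (Azuma).

## 3 Main Results

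The algorithm of [7] uses the learning rate $\alpha_t=\frac{H+1}{H+t}$.

> **Algorithm 1** (Q-learning with bonus $b_t$)
>
> Start with $Q_h\equiv H$ and $V_h\equiv H$ for $h\in[H]$, and $V_{H+1}\equiv0$. At step $h$ of each episode, in state $x$:
>
> 1. Play $a\in\arg\max_{a'}Q_h(x,a')$, breaking ties by a fixed rule, and observe the next state $x'$.
> 2. Let $t$ be the number of visits to $(x,a,h)$, including this one, and put $Y_t=V_{h+1}(x')$.
> 3. Set $Q_h(x,a)\leftarrow(1-\alpha_t)Q_h(x,a)+\alpha_t[r_h(x,a)+Y_t+b_t]$.
> 4. Set $V_h(x)\leftarrow\min\{H,\max_{a'}Q_h(x,a')\}$.

Each triple $(x,a,h)$ has its own sequences $Y_t$ and $b_t$. We omit the triple from the notation when it is clear.

**Q-learning with Hoeffding-style bonus.** Take $b_t=c\sqrt{H^3\iota/t}$.

**Theorem 1** (Hoeffding; [7, Theorem 1]). *Fix a constant $c\ge3$. With probability at least $1-p$, Algorithm 1 with this bonus has regret $O(\sqrt{H^4SAT\iota})$.*

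**Q-learning with Bernstein-style bonus.** Let $W_t=\frac1t\sum_{i\le t}Y_i^2-(\frac1t\sum_{i\le t}Y_i)^2$. Set $\beta_0=0$ and

$$B_t=\sqrt{\frac{H(W_t+H)\iota}{t}}+\frac{\sqrt{H^7SA}\;\iota}{t},\qquad \beta_t=\min\Big\{c_1B_t,\;c_2\sqrt{\frac{H^3\iota}{t}}\Big\},\qquad b_t=\frac{\beta_t-(1-\alpha_t)\beta_{t-1}}{2\alpha_t}.\tag{3.1}$$

This is the bonus (C.1)–(C.3) of [7]. The last $\iota$ in $B_t$ is outside the square root, as in their (C.14) and the proof of their Lemma C.4.

**Theorem 2** (Bernstein; [7, Theorem 2]). *Fix constants $c_2\ge6$ and $c_1\ge168c_2$. With probability at least $1-p$, Algorithm 1 with bonus (3.1) has regret*

$$O\big(\sqrt{H^3SAT\iota}+\sqrt{H^9S^3A^3}\,\iota^2\big).$$

Section 4 proves Theorem 2. Section 5 obtains Theorem 1 from the first three lemmas of that proof.

## 4 Proof for Q-learning with UCB-Bernstein

**Notation.** Let $Q_h^k,V_h^k$ be the tables at the start of episode $k$, and let $(x_h^k,a_h^k)$ be the pair played at its step $h$. The *estimation error* and the *gap* are

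$$\phi_h^k=(V_h^k-V_h^\star)(x_h^k),\qquad \Delta_h^k=V_h^\star(x_h^k)-Q_h^\star(x_h^k,a_h^k)\ge0 .$$

Note that $\phi_{H+1}^k=0$. A triple $z=(x,a,h)$ is visited in episodes $k_1<\dots<k_{N_z}$. There are $SAH$ triples, and $\sum_zN_z=T$.

As is usual for bandits [9], we draw in advance $K$ independent next states for each triple and reveal the $i$-th at its $i$-th visit. This does not change the law of the interaction. Let $X_i$ be the value of $V_{h+1}^\star$ at the $i$-th of these states. Then $X_1,\dots,X_K$ are i.i.d. in $[0,H]$, with mean $[\mathbb P_hV_{h+1}^\star](x,a)$. Call their variance $\sigma_z^2$. For $i\le N_z$ we have $Y_i-X_i=\phi_{h+1}^{k_i}$.

For any sequence $y$, define its running average by

$$\langle y\rangle_0=0,\qquad \langle y\rangle_t=(1-\alpha_t)\langle y\rangle_{t-1}+\alpha_ty_t .$$

For an array $u=(u_h^k)$, put $(\mathcal Mu)_h^k=\langle y\rangle_t$ with $y_i=u_{h+1}^{k_i}$, where $k_1,\dots,k_t$ are the episodes before $k$ that visited $(x_h^k,a_h^k,h)$.

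**The error identity.** By (3.1), $\langle b\rangle_t=\beta_t/2$. Define the *noise* $\xi_t$ and the *local error* $\eta_t$ of a triple by

$$\xi_t=\langle X\rangle_t-\mathbb EX_1,\qquad \eta_t=\xi_t+\beta_t/2\quad(t\ge1),\qquad \eta_0=H-Q_h^\star(x,a)\in[0,H].$$

Suppose $(x,a,h)$ has been visited $t$ times before episode $k$. If $t\ge1$, then $\alpha_1=1$ and the update rule give $Q_h^k(x,a)=r_h(x,a)+\langle Y\rangle_t+\beta_t/2$. Also $Q_h^\star(x,a)=r_h(x,a)+\mathbb EX_1$. Therefore

$$(Q_h^k-Q_h^\star)(x,a)=\langle Y-X\rangle_t+\eta_t,\tag{4.1}$$

and this holds for $t=0$ by the definition of $\eta_0$.

Write $\eta_h^k$ for the local error in (4.1) at $(x_h^k,a_h^k)$. Greedy play gives $V_h^k(x_h^k)\le Q_h^k(x_h^k,a_h^k)$, so

$$\phi_h^k+\Delta_h^k\le(\mathcal M\phi)_h^k+\eta_h^k .\tag{4.2}$$

Call step $h$ *optimistic* if $V_h^k\ge V_h^\star$ for all $k$. Step $H+1$ is optimistic. Since running averages have nonnegative weights and $V_h^\star\le H$, (4.1) gives the implication

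$$\text{step }h+1\text{ is optimistic and all local errors at step }h\text{ are}\ge0\ \Longrightarrow\ \text{step }h\text{ is optimistic}.\tag{4.3}$$

### 4.1 Proof Details

We need two facts about the learning rate.

**Lemma 4.1** (running averages).

(a) *For $t\ge1$, $\langle y\rangle_t$ is a convex combination of $y_1,\dots,y_t$ with deterministic weights, each at most $2H/t$.*

(b) *If $y\ge0$, then $\sum_{t=1}^n\langle y\rangle_t\le(1+\frac1H)\sum_{t=1}^ny_t$ for every $n$.*

*Proof.* (a) We have $\alpha_1=1$ and $(1-\alpha_t)\alpha_{t-1}=\frac{t-1}{H+t-1}\alpha_t\le\alpha_t$. By induction, the weights sum to one and lie in $[0,\alpha_t]$. Finally, $\alpha_t\le2H/t$.

(b) Multiplying the definition of $\langle y\rangle_t$ by $H+t$ gives

$$H\langle y\rangle_t+\big(t\langle y\rangle_t-(t-1)\langle y\rangle_{t-1}\big)=(H+1)y_t .$$

Sum over $t\le n$ and discard $n\langle y\rangle_n\ge0$. $\square$

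Part (b) lets us solve any inequality of the form (4.2).

**Lemma 4.2** (propagation). *Let $u,g,f$ be nonnegative arrays with $u_{H+1}^k=0$ and $u_h^k+g_h^k\le(\mathcal Mu)_h^k+f_h^k$ for all $k\in[K]$, $h\in[H]$. Then for every $h$,*

$$\sum_ku_h^k+\sum_{j=h}^H\sum_kg_j^k\le3\sum_{j=h}^H\sum_kf_j^k .$$

*Proof.* Each episode visits exactly one triple at step $j$. Applying Lemma 4.1(b) to each such triple gives $\sum_k(\mathcal Mu)_j^k\le(1+\frac1H)\sum_ku_{j+1}^k$. Hence

$$\sum_ku_j^k+\sum_kg_j^k\le\Big(1+\frac1H\Big)\sum_ku_{j+1}^k+\sum_kf_j^k .$$

Multiply by $(1+\frac1H)^{j-h}\in[1,3]$ and sum over $j=h,\dots,H$. $\square$

The next lemma contains all the probability in the proof. It does not depend on the choice of bonus.

**Lemma 4.3** (concentration). *With probability at least $1-p$, the following hold, with (a) and (b) for all triples $z$ and all $t\in[K]$:*

(a) $|\xi_t|\le3\sqrt{H^3\iota/t}$ *and* $|\xi_t|\le5\sqrt{H\sigma_z^2\iota/t}+7H^2\iota/t$;

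(b) $\big|\frac1t\sum_{i\le t}X_i^j-\mathbb EX_1^j\big|\le2H^j\sqrt{\iota/t}$ *for the powers* $j=1,2$;

(c) $\mathrm{Regret}(K)\le\sum_{k,h}\Delta_h^k+2\sqrt{H^3T\iota}$;

(d) $\sum_zN_z\sigma_z^2\le2HT+H^4\iota$.

*Proof.* Take $L=\log(10SAT/p)\le5\iota$. We use $8SAT+2$ one-sided inequalities, each failing with probability at most $e^{-L}$. The total failure probability is thus at most $p$.

By Lemma 4.1(a), $\xi_t$ is a sum of independent centered variables with $\ell=2H^2/t$, $\sum_i\ell_i^2\le2H^3/t$ and $v=2H\sigma_z^2/t$. Hoeffding and Bernstein give (a). Hoeffding also gives (b).

Let $\mathbb E_k$ denote expectation given the observed history up to and including $x_1^k$. Since $\Delta_h^k=V_h^\star(x_h^k)-[r_h+\mathbb P_hV_{h+1}^\star](x_h^k,a_h^k)$, telescoping gives

$$\mathbb E_k\sum_h\Delta_h^k=(V_1^\star-V_1^{\pi_k})(x_1^k).$$

As $\sum_h\Delta_h^k\in[0,H^2]$, Azuma gives (c).

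For (d), put $U_h=H-V_h^\star$. Rewards are nonnegative, so $[\mathbb P_hU_{h+1}](x,a)\ge U_h(x)\ge0$ for *every* action $a$. Therefore

$$\sigma_{(x,a,h)}^2=[\mathbb P_hU_{h+1}^2](x,a)-\big([\mathbb P_hU_{h+1}](x,a)\big)^2\le[\mathbb P_hU_{h+1}^2](x,a)-U_h(x)^2 .\tag{4.4}$$

Let $\Sigma_k\in[0,H^3]$ be the sum of $\sigma_z^2$ over the triples visited in episode $k$. Under $\mathbb E_k$, (4.4) telescopes to $\mathbb E_k\Sigma_k\le H^2$. By Azuma,

$$\sum_zN_z\sigma_z^2=\sum_k\Sigma_k\le H^2K+2H^3\sqrt{K\iota}\le2HT+H^4\iota .\qquad\square$$

**From now on we work on the event of Lemma 4.3.** The rest of the argument is deterministic. Our first use of Lemma 4.2 needs only the cap in (3.1), and does not need optimism. Write $s_+=\max\{s,0\}$.

**Lemma 4.4** (excess error). *For every $h\in[H+1]$, we have $\sum_k(\phi_h^k-1)_+\le9c_2^2H^5SA\iota$.*

*Proof.* Let $\theta_h=(H+1-h)/H\in[0,1]$ and $u_h^k=(\phi_h^k-\theta_h)_+$. Then $u_{H+1}^k=0$ and $(\mathcal M\phi)_h^k\le(\mathcal Mu)_h^k+\theta_{h+1}$. Drop the gap from (4.2), subtract $\theta_h=\theta_{h+1}+1/H$, and take positive parts:

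$$u_h^k\le(\mathcal Mu)_h^k+(\eta_h^k-1/H)_+ .$$

For $t\ge1$, Lemma 4.3(a) and the cap give $\eta_t\le c_2\sqrt{H^3\iota/t}$. This is at most $1/H$ once $t\ge c_2^2H^5\iota$. So the terms $(\eta_t-1/H)_+$ of one triple sum to at most

$$H+\sum_{1\le t\le c_2^2H^5\iota}c_2\sqrt{H^3\iota/t}\le H+2c_2^2H^4\iota\le3c_2^2H^4\iota .$$

There are $SAH$ triples. Apply Lemma 4.2 with $g=0$, and use $(\phi_h^k-1)_+\le u_h^k$. $\square$

We can now compare $B_t$ with a nonrandom quantity. For $t\ge1$, put

$$\rho_t=H+\frac{H^6SA\iota}{t},\qquad \gamma_t(z)=\sqrt{\frac{H\iota\,(\sigma_z^2+\rho_t)}{t}} .$$

**Lemma 4.5** (optimism). *Every step is optimistic, and $0\le\eta_t\le10c_1c_2\gamma_t(z)$ for every triple $z$ and $1\le t\le N_z$.*

*Proof.* We use backward induction on $h$. Assume that step $h+1$ is optimistic, and fix a triple $z$ at step $h$ and $1\le t\le N_z$. Then $0\le X_i\le Y_i\le H$ for $i\le t$. By Lemma 4.4,

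$$D:=\frac1t\sum_{i\le t}(Y_i-X_i)=\frac1t\sum_{i\le t}\phi_{h+1}^{k_i}\le1+\frac{9c_2^2H^5SA\iota}{t}.$$

By Lemma 4.3(b), the mean of $Y_1,\dots,Y_t$ is within $D+2H\sqrt{\iota/t}$ of $\mathbb EX_1$. The mean of their squares is within $2HD+2H^2\sqrt{\iota/t}$ of $\mathbb EX_1^2$. Since $2H^2\sqrt{\iota/t}\le H+H^3\iota/t\le\rho_t$, we obtain

$$|W_t-\sigma_z^2|\le4HD+6H^2\sqrt{\iota/t}\le(36c_2^2+3)\rho_t .$$

Thus each of $W_t+\rho_t$ and $\sigma_z^2+\rho_t$ is at most $49c_2^2$ times the other.

The squares of the two terms of $B_t$ add up to $H\iota(W_t+\rho_t)/t$. So $B_t^2$ lies between this quantity and twice it, and

$$\frac{\gamma_t(z)}{7c_2}\le B_t\le10c_2\gamma_t(z).$$

The two bounds in Lemma 4.3(a) now give

$$|\xi_t|\le\frac{c_2}{2}\sqrt{H^3\iota/t}\qquad\text{and}\qquad|\xi_t|\le12\gamma_t(z)\le84c_2B_t\le\frac{c_1}{2}B_t .$$

Hence $|\xi_t|\le\beta_t/2$, and so $0\le\eta_t\le\beta_t\le10c_1c_2\gamma_t(z)$. By (4.3), step $h$ is optimistic. $\square$

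### 4.2 Proof of Theorem 2

By Lemma 4.5, all the arrays in (4.2) are nonnegative. Lemma 4.2 with $(u,g,f)=(\phi,\Delta,\eta)$ and $h=1$ gives

$$\sum_{k,h}\Delta_h^k\le3\sum_{k,h}\eta_h^k\le3SAH^2+30c_1c_2\sum_z\sum_{t=1}^{N_z}\gamma_t(z).$$

We have $\gamma_t(z)\le\sqrt{H\iota(\sigma_z^2+H)/t}+\sqrt{H^7SA}\,\iota/t$. For $n\le K$, we also have $\sum_{t\le n}t^{-1/2}\le2\sqrt n$ and $\sum_{t\le n}t^{-1}\le2\iota$. Therefore

$$\begin{aligned}\sum_z\sum_{t=1}^{N_z}\gamma_t(z)&\le2\sum_z\sqrt{H\iota\,N_z(\sigma_z^2+H)}+2\sqrt{H^9S^3A^3}\,\iota^2\\&\le2\sqrt{H^2SA\iota\,(3HT+H^4\iota)}+2\sqrt{H^9S^3A^3}\,\iota^2 .\end{aligned}$$

The second line uses Cauchy–Schwarz over the $SAH$ triples and Lemma 4.3(d). Both $SAH^2$ and $H^3\sqrt{SA}\,\iota$ are $O(\sqrt{H^9S^3A^3}\,\iota^2)$. Lemma 4.3(c) now yields

$$\mathrm{Regret}(K)=O\big(\sqrt{H^3SAT\iota}+\sqrt{H^9S^3A^3}\,\iota^2\big).\qquad\square$$

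**Remark.** Since $\sigma_z^2$ does not depend on $t$, we could sum over $t$ before applying Cauchy–Schwarz. This keeps the harmonic sum out of the leading term. In [7], display (C.14) omits the factor $\iota$ under the first square root of (C.2). With that factor restored, (C.15) gives a leading term $\sqrt{H^3SAT}\,\iota$. The argument above attains the stated $\sqrt{H^3SAT\iota}$.

## 5 Proof for Q-learning with UCB-Hoeffding

*Proof of Theorem 1.* Define $\beta_t=2\langle b\rangle_t$, so that (4.1)–(4.3) still hold, and work on the event of Lemma 4.3. Since $b_t$ decreases, $\beta_t/2\ge b_t\ge|\xi_t|$ for $t\ge1$. Hence $0\le\eta_t\le\beta_t$ for $t\ge1$, and every step is optimistic by (4.3).

By Lemma 4.1(b), the local errors of a visited triple sum to at most $H+4\sum_{t=1}^{N_z}b_t\le9c\sqrt{H^3\iota N_z}$. Applying Lemma 4.2 to (4.2), and then Cauchy–Schwarz, gives

$$\sum_{k,h}\Delta_h^k\le27c\sum_z\sqrt{H^3\iota N_z}\le27c\sqrt{H^4SAT\iota}.$$

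Lemma 4.3(c) completes the proof. $\square$
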